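\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem,hyperref}

\begin{document}
\title{Approximate inclusion: a counterexample and short proofs of corrected
completeness theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate inclusion: corrected completeness theorems}
\institute{}
\maketitle

\begin{abstract}
H\"aggblom (arXiv:2505.19834) states that a set of rules for quantity
approximate inclusion atoms is complete for finite sets of assumptions whose
arities are at most that of the conclusion. We show that this statement is
false already for binary atoms, and that no sound system with a bounded number
of premises per rule makes it true. We then obtain two corrected versions from
one counting identity. Under the original hypotheses, the rules are complete up
to reordering the right-hand side of the conclusion. For finite assumption sets
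of any arities, they are complete provided that each inexact assumption can be
reached in at most one way from the left-hand side of the conclusion. The
completeness theorem for finite sets of unary ratio atoms holds as stated, and
we include a short proof.
\end{abstract}

\section{Introduction}

An inclusion dependency that a database ought to satisfy may fail on a few
values. H\"aggblom \cite{H} measures such failures in two ways, working in team
semantics, where a database with one relation is viewed as a set of
assignments. The \emph{quantity} atom $x\subseteq_n y$ bounds the number of
values of $x$ that are not values of $y$ by $n$. The \emph{ratio} atom
$x\subseteq_p y$ bounds it by a fraction $p$ of the number of rows.

Exact inclusion dependencies were axiomatized by Casanova, Fagin and
Papadimitriou \cite{CFP}. The systems in \cite{H} attach error bounds to their
rules and add the bounds under transitivity. Theorem~1 of \cite{H} asserts
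completeness for quantity atoms when no assumption has larger arity than the
conclusion, and refers to \cite{H2} for part of the proof. Theorem~3 of
\cite{H} asserts completeness for unary ratio atoms.\footnote{All our comments
concern the arXiv version \cite{H}. We have not compared it with the
proceedings paper \cite{H3}.} For approximate functional dependencies,
Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{FHHH} recently showed that
V\"a\"an\"anen's system \cite{V} is incomplete, although it is complete for
finite sets of unary atoms with rational bounds.

Our aim was a simpler proof of the theorem on quantity atoms. \emph{That
theorem is false as stated, so we cannot prove it at full strength.} An example
shows the reason. Let $x$ and $y$ list flights between distinct cities. Suppose
that $u$ lists every flight of $x$ together with its return flight, and that
$v$ lists only flights that $y$ offers in both directions. One flight of $x$
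absent from $y$ then gives two flights of $u$ absent from $v$. Thus
$u\subseteq_1 v$ forces $x\subseteq_0 y$, whereas none of the rules ever lowers
an error bound.

Theorem~\ref{counter} turns this example into a counterexample.
Theorem~\ref{order} keeps the hypotheses of \cite{H} and derives the conclusion
up to the order of its right-hand side. Theorem~\ref{exact} derives the
conclusion itself, with the arity restriction replaced by a uniqueness
condition on the inexact assumptions. It covers unary atoms and exact atoms.
Both theorems follow in a few lines from Lemma~\ref{pad}, without using any
other completeness proof. Theorem~\ref{kary} shows that adding sound rules with
boundedly many premises cannot restore the original statement. Finally,
Theorem~\ref{ratio} is the theorem on unary ratio atoms, at full strength.

Several ideas are borrowed. Building a team from the least derivable error
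bounds is from \cite{V,H}, and the use of $n+1$ constant tuples is from
\cite{H}. Padding rows with a blank value is from \cite{CFP}, as is the method
for ruling out systems with boundedly many premises. Our proof for ratio atoms
only streamlines the one in \cite{H}.

\section{Preliminaries}

A \emph{team} is a finite set of assignments of values to a finite set
$\mathcal V$ of variables, which we take to contain the variables of the atoms
under consideration. The letters $x,y,u,v,w,z,t$ denote sequences of distinct
variables. For a team $T$, put $T[w]=\{s(w)\mid s\in T\}$. The two sides of an
atom have the same length, called its \emph{arity}.

If $w$ is a sequence or a tuple of length $l$ and $\pi$ is a permutation of
$\{1,\dots,l\}$, then $w\pi=w_{\pi(1)}\dots w_{\pi(l)}$ is a \emph{reordering}
of $w$. For a pair $w=w_1w_2$, we write $\bar w=w_2w_1$. For a set $J$ of
positions, $w_J$ is the subsequence at those positions. We write $i^l$ for the
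constant tuple $i\dots i$ of length $l$, and $r^+$ for $\max(r,0)$.

As usual, $\Sigma\models\tau$ means that every team satisfying all atoms of
$\Sigma$ satisfies $\tau$, and $\Sigma\vdash\tau$ means that $\tau$ is
derivable from $\Sigma$ by the rules in use.

\section{Quantity approximate inclusion}

We first recall the atoms and their rules.

\begin{definition}[\cite{H}]
Let $n\in\mathbb N$. A team $T$ satisfies $x\subseteq_n y$ when
$|T[x]\setminus T[y]|\le n$. The rules are the following.
\begin{enumerate}[align=left]
\item[$(Q1)$] Infer $x\subseteq_0 x$.
\item[$(Q2)$] From $x\subseteq_n z$ and $z\subseteq_m y$, infer
  $x\subseteq_{n+m}y$.
\item[$(Q3)$] From $xyz\subseteq_n uvw$, where $|x|=|u|$ and $|y|=|v|$, infer
  $xzy\subseteq_n uwv$.
\item[$(Q4)$] From $xy\subseteq_n uv$, where $|x|=|u|$, infer $x\subseteq_n u$.
\item[$(Q5)$] From $x\subseteq_n y$, infer $x\subseteq_m y$ for any $m\ge n$.
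\end{enumerate}
\end{definition}

We call $n$ the \emph{approximation} of the atom, and call the atom
\emph{exact} if $n=0$. Rule $Q3$ can move any position to the end, so repeated
use derives $u\pi\subseteq_n v\pi$ from $u\subseteq_n v$ for every $\pi$.

\begin{lemma}[Soundness \cite{H}]\label{sound}
If $\Sigma\vdash\tau$, then $\Sigma\models\tau$.
\end{lemma}
\begin{proof}
For $Q2$, use $A\setminus C\subseteq(A\setminus B)\cup(B\setminus C)$. For
$Q4$, each tuple of $T[x]\setminus T[u]$ extends to a tuple of
$T[xy]\setminus T[uv]$. The other rules are immediate.\qed
\end{proof}

Theorem~1 of \cite{H} claims that if $\Sigma$ is finite, its atoms have arity
at most $|x|$, and $\Sigma\models x\subseteq_n y$, then $x\subseteq_n y$ is
derivable from $\Sigma$ by $Q1$, $Q2$, $Q3$ and $Q5$. The next theorem refutes
this.

\begin{theorem}[Incompleteness]\label{counter}
Let $x,y,u,v$ be disjoint pairs of variables, let
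\[
\Sigma_0=\{x\subseteq_0\bar y,\quad x\subseteq_0 u,\quad
\bar x\subseteq_0 u,\quad v\subseteq_0 y,\quad v\subseteq_0\bar y\},
\]
and let $\Sigma=\Sigma_0\cup\{u\subseteq_1 v\}$. Then
$\Sigma\models x\subseteq_0 y$, but $x\subseteq_0 y$ is not derivable from
$\Sigma$ by $Q1$--$Q5$.
\end{theorem}
\begin{proof}
Let $T\models\Sigma_0$. The sets $T[x]\setminus T[y]$ and
$T[\bar x]\setminus T[\bar y]$ have the same size. They are disjoint by the
first atom of $\Sigma_0$, and both lie in $T[u]\setminus T[v]$ by the other
four. Hence
\begin{equation}\label{double}
2\,|T[x]\setminus T[y]|\le|T[u]\setminus T[v]|.
\end{equation}
If also $T\models u\subseteq_1 v$, then $T[x]\setminus T[y]$ is empty.

No rule lowers an approximation, so a derivation of $x\subseteq_0 y$ could use
only the assumptions in $\Sigma_0$. By soundness and Table~\ref{team}, there is
no such derivation.\qed
\end{proof}

\begin{table}[ht]
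\centering
\caption{A team that satisfies $\Sigma_0$ but not $x\subseteq_0 y$.}
\label{team}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ccccc}
\toprule
 & $x_1x_2$ & $u_1u_2$ & $v_1v_2$ & $y_1y_2$\\
\midrule
$s_1$ & 1 2 & 1 2 & 0 0 & 2 1\\
$s_2$ & 1 2 & 2 1 & 0 0 & 0 0\\
\bottomrule
\end{tabular}
\end{table}

The proof in \cite{H} removes constant tuples from the sets $T[w]$, and takes
the number removed to be the least derivable approximation of $x\subseteq w$.
But a constant tuple removed from $T[w]$ also disappears from every $T[w\pi]$.
In our example, removing $11$ from $T[y]$ while keeping it in $T[x]$ violates
$x\subseteq_0\bar y$.

For the corrected theorems, we prescribe the tuples that should be present. Fix
$l\ge1$, and let $P$ be a finite set of partial assignments, each defined on
exactly $l$ variables. We write $w\mapsto a$ for the assignment on the
variables of $w$ that sends $w$ to $a$, and put
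$P[w]=\{a\mid(w\mapsto a)\in P\}$ for $|w|=l$. Let $M$ be the set of values
used in $P$, and let $*\notin M$. The \emph{padded team} of $P$ consists of
\begin{itemize}
\item the members of $P$, extended by $*$ on all other variables, and
\item all assignments $\mathcal V\to M\cup\{*\}$ that send fewer than $l$
  variables into $M$.
\end{itemize}

\begin{lemma}[Padding]\label{pad}
If $T$ is the padded team of $P$ and $|u|=|v|$, then
\[
|T[u]\setminus T[v]|=\sum_J|P[u_J]\setminus P[v_J]|,
\]
where $J$ ranges over the $l$-element sets of positions. In particular, $T$
satisfies every atom of arity less than $l$.
\end{lemma}
\begin{proof}
Let $a$ be a tuple over $M\cup\{*\}$ of length $|u|$, and let $J$ be the set of
positions where $a$ is not $*$. If $|J|<l$, then $a$ is in both $T[u]$ and
$T[v]$, and if $|J|>l$, it is in neither. If $|J|=l$, then $a\in T[u]$ exactly
when $a_J\in P[u_J]$, and likewise for $v$.\qed
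\end{proof}

Now fix $\Sigma$ and a conclusion $x\subseteq_n y$ of arity $l$. We may assume
$l\ge1$, since the case $l=0$ follows from $Q1$ and $Q5$. For $|w|=l$, let
$d(w)$ be the least $m\le n$ with $\Sigma\vdash x\subseteq_m w$, and let
$d(w)=n+1$ if there is none. By $Q5$, we have $d(w)\le n$ exactly when
$\Sigma\vdash x\subseteq_n w$. By $Q1$ and $Q2$,
\begin{equation}\label{dist}
d(x)=0,\qquad d(v)\le d(u)+k\quad\text{if }\Sigma\vdash u\subseteq_k v
\text{ and }|u|=l.
\end{equation}
These facts hold whether or not $Q4$ is among the rules in use.

\begin{theorem}[Completeness up to reordering]\label{order}
Let $\Sigma$ be a finite set of quantity atoms of arity at most $|x|$. If
$\Sigma\models x\subseteq_n y$, then $\Sigma\vdash x\subseteq_n y\pi$ for some
permutation $\pi$, using only $Q1$, $Q2$, $Q3$ and $Q5$.
\end{theorem}
\begin{proof}
Define $d$ using these four rules, and put $e(w)=\min_\pi d(w\pi)$. By $Q3$,
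(\ref{dist}) also holds for $e$. Let $T$ be the padded team of
\[
P=\{w\mapsto i^l\mid |w|=l,\ d(w)\le i\le n\}.
\]
Then $P[w]=\{i^l\mid e(w)\le i\le n\}$. By Lemma~\ref{pad}, $T$ satisfies all
atoms of arity less than $l$, and $|T[u]\setminus T[v]|=(e(v)-e(u))^+$ when
$|u|=|v|=l$. Thus $T\models\Sigma$, and so
$e(y)=|T[x]\setminus T[y]|\le n$.\qed
\end{proof}

Tuples with distinct entries record the order of the variables as well. The
price is that an assumption may be charged once for each way of reaching it
from $x$, which the following hypothesis prevents.

\begin{theorem}[Completeness under a uniqueness condition]\label{exact}
Let $\Sigma\cup\{x\subseteq_n y\}$ be a finite set of quantity atoms of any
arities. Suppose that for each $u\subseteq_k v\in\Sigma$ with $k>0$, at most
one sequence $w$ formed from variables of $u$ satisfies
$\Sigma\vdash x\subseteq_n w$. If $\Sigma\models x\subseteq_n y$, then
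$\Sigma\vdash x\subseteq_n y$. Rule $Q4$ is not needed if all arities in
$\Sigma$ are at most $|x|$.
\end{theorem}
\begin{proof}
Let $a_0,\dots,a_n$ be $l$-tuples whose $l(n+1)$ entries are all different, and
let $T$ be the padded team of
\[
P=\{w\mapsto a_i\mid |w|=l,\ d(w)\le i\le n\}.
\]
Each $P[w]$ consists of reorderings of the $a_i$. These correspond bijectively
to the pairs $(i,\pi)$: the tuple $b$ with $b\pi=a_i$ lies in $P[w]$ exactly
when $d(w\pi)\le i$. Lemma~\ref{pad} therefore gives
\[
|T[u]\setminus T[v]|=\sum_{J,\pi}\bigl(d(v_J\pi)-d(u_J\pi)\bigr)^+ .
\]
Let $u\subseteq_k v\in\Sigma$. Each term is at most $k$, by (\ref{dist}), $Q3$
and, if $|u|>l$, $Q4$. A nonzero term has $d(u_J\pi)\le n$, so if $k>0$ there
is at most one such term. Thus $T\models\Sigma$, and so
$d(y)\le|T[x]\setminus T[y]|\le n$. If all arities in $\Sigma$ are at most $l$,
the same argument applies with $d$ defined without $Q4$.\qed
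\end{proof}

The condition is vacuous for exact atoms, so Theorem~\ref{exact} includes the
completeness theorem of \cite{CFP} for a single relation. Here is another case
that can be recognized by inspection. Given a linear order on the variables,
call $u\subseteq_k v$ \emph{order-preserving} if
$u_i<u_j\Leftrightarrow v_i<v_j$ for all positions $i,j$. Every unary atom is
order-preserving.

\begin{corollary}\label{cor}
Let $\Sigma$ be a finite set of quantity atoms of arity at most $|x|$, all
order-preserving for the same linear order. If $\Sigma\models x\subseteq_n y$,
then $\Sigma\vdash x\subseteq_n y$ using only $Q1$, $Q2$, $Q3$ and $Q5$.
\end{corollary}
\begin{proof}
By induction on derivations, every derivable atom is order-preserving. Hence a
set of at most $|x|$ variables forms at most one sequence $w$ with
$\Sigma\vdash x\subseteq_n w$, and Theorem~\ref{exact} applies.\qed
\end{proof}

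It remains to ask whether a few more rules would rescue the original statement.
A longer version of the counterexample shows that they would not. None of the
completeness proofs depends on this result.

\begin{theorem}[No bound on the number of premises]\label{kary}
For every $k\in\mathbb N$, there is a finite set
$\Sigma\cup\{x\subseteq_0 y\}$ of binary quantity atoms such that
$\Sigma\models x\subseteq_0 y$, but no sound system for quantity atoms whose
rules have at most $k$ premises derives $x\subseteq_0 y$ from $\Sigma$.
\end{theorem}
\begin{proof}
Let $m=k+1$, and let $x,y,u^1,v^1,\dots,u^m,v^m$ be disjoint pairs of
variables. Let $\Sigma$ consist of $x\subseteq_0\bar y$ and the atoms in the
chains
\begin{gather*}
x\subseteq_0 u^i\subseteq_1 v^i\subseteq_0 y\qquad(1\le i\le m),\\
\bar x\subseteq_0 u^1\subseteq_1 v^1\subseteq_0 u^2\subseteq_1\cdots
\subseteq_0 u^m\subseteq_1 v^m\subseteq_0\bar y .
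\end{gather*}
Write $\sigma_i$ for $u^i\subseteq_1 v^i$. Suppose that $T\models\Sigma$ and
$a\in T[x]\setminus T[y]$. By $x\subseteq_0\bar y$ we have $\bar a\in T[y]$, so
$\bar a\ne a$. By the short chains, $a$ is the only member of each
$T[u^i]\setminus T[v^i]$. Thus $\bar a$ passes along the whole long chain into
$T[\bar y]$, contradicting $a\notin T[y]$. Hence
$\Sigma\models x\subseteq_0 y$.

Write $t\to t'$ if $t\subseteq_0 t'$ or $\bar t\subseteq_0\bar{t'}$ is in
$\Sigma$. Up to reordering, arrows start at $x$ or some $v^i$ and end at $y$ or
some $u^i$, so no arrow starts where another ends. Let $\Gamma$ consist of
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item all atoms with identical sides, all unary atoms, and all binary atoms
  with approximation at least $2$;
\item the atoms $t\subseteq_0 t'$ with $t\to t'$;
\item the binary atoms $t\subseteq_1 t'$ such that $Q1$--$Q5$ derive
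  $t\subseteq_1 t'$ or $t\subseteq_1\bar{t'}$ from $\Sigma$.
\end{enumerate}
Then $\Gamma$ includes $\Sigma$ and omits $x\subseteq_0 y$. It suffices to show
that a sound rule with at most $k$ premises cannot lead out of $\Gamma$. So let
$\Delta\subseteq\Gamma$ with $|\Delta|\le k$, and let
$\tau=(w\subseteq_n z)\notin\Gamma$. We find a team that satisfies $\Delta$ but
not $\tau$. By (i), we have $w\ne z$ and there are three cases.

\smallskip\noindent\emph{Case 1: $|w|\ge3$.}
Take $l=|w|$ and the padded team of $\{w\mapsto a_i\mid0\le i\le n\}$, with the
$a_i$ as in the proof of Theorem~\ref{exact}. It violates $\tau$. It satisfies
all atoms of arity at most $2$, and hence $\Gamma$.

\smallskip\noindent\emph{Case 2: $|w|=2$ and $n=1$.}
Take the team built for $\Sigma$ and $\tau$ in the proof of
Theorem~\ref{order}. It satisfies $\Sigma$, and
$P[t]=P[\bar t]\subseteq\{00,11\}$ for all pairs $t$. By Lemmas~\ref{sound}
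and~\ref{pad}, it satisfies $\Gamma$. Since $\tau$ is not of type (iii), we
have $e(z)=2$, so $\tau$ fails.

\smallskip\noindent\emph{Case 3: $|w|=2$ and $n=0$.}
For each atom of type (iii) in $\Delta$, fix a derivation witnessing its type.
Approximations add up under $Q2$ and never decrease, so each of these
derivations uses at most one $\sigma_i$. As $m>k$, some $\sigma_j$ is used in
none of them.

For a set $C$ of pairs of variables, let $T_C$ be the padded team of
$\{t\mapsto12\mid t\in C\}$. By Lemma~\ref{pad}, it satisfies (i), and it
satisfies (ii) if $C$ is closed under $\to$. It violates a binary atom
$t\subseteq_1 t'$ exactly when $t,\bar t\in C$ and $t',\bar{t'}\notin C$, a
condition that does not distinguish $t'$ from $\bar{t'}$. Call $C$ \emph{good}
if it is closed under $\to$ and $T_C\models\sigma_i$ for all $i\ne j$. By
soundness, $T_C\models\Delta$ for every good $C$. We therefore need a good $C$
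that contains $w$ but not $z$.

The set $C_0=\{w\}\cup\{t\mid w\to t\}$ is closed under $\to$ and omits $z$. If
$w\notin\{x,\bar x\}$, it never contains both $u^i$ and $\bar u^i$, so it is
good. Otherwise we may assume $w=x$, reversing both sides of $\tau$ if
necessary. Then $C_0=\{x,\bar y,\bar u^1,u^1,\dots,u^m\}$, and the sets
\[
C_0\cup\{v^1,y\}\qquad\text{and}\qquad
C_0\cup\{\bar v^i,\bar u^{i+1}\mid1\le i<j\}
\]
are closed under $\to$. If either contains $\bar u^i$ with $i\ne j$, it also
contains $v^i$ or $\bar v^i$, so both are good. Their intersection is $C_0$, so
one of them omits $z$.\qed
\end{proof}

\section{Ratio approximate inclusion}

For ratio atoms, the bound on the missing values scales with the team.

\begin{definition}[\cite{H}]
Let $p\in[0,1]$ be rational. A team $T$ satisfies $x\subseteq_p y$ when
$|T[x]\setminus T[y]|\le p|T|$. The rules $R1$--$R5$ are $Q1$--$Q5$ with
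rational approximations in $[0,1]$. Rule $R6$ infers $x\subseteq_1 y$.
\end{definition}

Soundness follows as in Lemma~\ref{sound}, with $|T[x]|\le|T|$ for $R6$. The
next result is Theorem~3 of \cite{H}. We use a variant of the team given there
(see also \cite{FHHH}), chosen so that every set $T[w]$ is an interval.

\begin{theorem}[Completeness for unary atoms]\label{ratio}
Let $\Sigma\cup\{x\subseteq_p y\}$ be a finite set of unary ratio atoms. If
$\Sigma\models x\subseteq_p y$, then $\Sigma\vdash x\subseteq_p y$ using only
$R1$, $R2$, $R5$ and $R6$.
\end{theorem}
\begin{proof}
By $R6$, we may assume $p<1$. Let $N$ be a common denominator of $p$ and the
approximations in $\Sigma$. For a variable $w$, let $d(w)$ be the least
$m\in\{0,\dots,N\}$ with $\Sigma\vdash x\subseteq_{m/N}w$, which exists by
$R6$. Let $T=\{s_0,\dots,s_N\}$, where
\[
s_i(w)=\max(i,d(w)).
\]
Then $T[w]=\{d(w),\dots,N\}$, and $|T|=N+1$ because $d(x)=0$. For
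$u\subseteq_q v\in\Sigma$ we have $d(v)\le d(u)+qN$, by $R2$ if the right-hand
side is at most $N$, and trivially otherwise. So
$|T[u]\setminus T[v]|\le qN$, and $T\models\Sigma$. Hence
\[
d(y)=|T[x]\setminus T[y]|\le p(N+1)<pN+1 .
\]
Since $pN$ is an integer, $d(y)\le pN$, and $R5$ gives
$\Sigma\vdash x\subseteq_p y$.\qed
\end{proof}

Extending this theorem beyond unary atoms is proposed as future work in
\cite{H}. Our counterexample shows that this needs further rules.

\begin{corollary}
The rules $R1$--$R6$ are incomplete for finite sets of binary ratio atoms.
\end{corollary}
\begin{proof}
Take $\Sigma_0$ from Theorem~\ref{counter}. By (\ref{double}) and
$|T[u]|\le|T|$, we have $\Sigma_0\models x\subseteq_{1/2}y$. No rule lowers an
approximation, so a derivation of this atom could not use $R6$. Replacing all
its approximations by $0$ would derive $x\subseteq_0 y$ from $\Sigma_0$,
contrary to Table~\ref{team}.\qed
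\end{proof}

\section{Conclusion and future work}

The completeness results of \cite{H} hold for finite sets of unary atoms of
either kind. For binary atoms, one missing tuple can force two missing tuples
elsewhere, and neither system accounts for this. For quantity atoms,
Theorems~\ref{order} and~\ref{exact} give two corrected statements, one with a
weaker conclusion and one with a different hypothesis. Two questions remain.

The first concerns complexity. The PSPACE algorithm in Theorem~2 of \cite{H}
searches for a derivation, so it rejects the valid implication of
Theorem~\ref{counter}. It remains correct under the hypotheses of
Corollary~\ref{cor}. The PSPACE lower bound and the polynomial-time results for
unary atoms are unaffected. We leave open the complexity of implication under
the arity restriction alone.

The second is to find a natural complete system for quantity atoms. By
Theorem~\ref{kary}, rules that infer atoms from atoms would need unboundedly
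many premises, even for binary assumptions and conclusions.

\begin{thebibliography}{6}

\bibitem{CFP}
Casanova, M.A., Fagin, R., Papadimitriou, C.H.: Inclusion dependencies and
their interaction with functional dependencies. Journal of Computer and System
Sciences \textbf{28}(1), 29--59 (1984)

\bibitem{FHHH}
Fr\"ohlich, N., H\"aggblom, M., Hirvonen, \AA., Hirvonen, M.: Approximate
functional dependencies---implication problem revisited. arXiv:2608.16570
(2026)

\bibitem{H}
H\"aggblom, M.: Axiomatizing approximate inclusion. arXiv:2505.19834 (2025)

\bibitem{H2}
H\"aggblom, M.: Inclusion with repetitions and Boolean constants -- implication
problems revisited. arXiv:2503.20647 (2025)

\bibitem{H3}
H\"aggblom, M.: Axiomatizing variants of approximate inclusion. In: Turhan,
A.-Y., Virtema, J. (eds.) Foundations of Information and Knowledge Systems,
pp.~341--346. Springer, Cham (2026)

\bibitem{V}
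V\"a\"an\"anen, J.: The logic of approximate dependence. In: Ba\c{s}kent, C.,
Moss, L.S., Ramanujam, R. (eds.) Rohit Parikh on Logic, Language and Society,
pp.~227--234. Springer, Cham (2017)

\end{thebibliography}
\end{document}
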